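# A Classification of the Wasserstein-Stable Signed Barcodes of Multiparameter Persistent Homology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed barcodes summarize multiparameter persistent homology as signed measures, which can be compared by optimal transport and turned into feature vectors. Many signed barcodes have been proposed, but the stability guarantees behind these feature vectors cover only two of the weakest: the Hilbert decomposition signed measure, for at most two parameters, and the Euler decomposition signed measure. In this paper, we show that there are no others. We classify the descriptors of bounded persistent homology that are additive, independent of the scale on which each parameter is measured, and $p$-Wasserstein stable for some finite $p$. Bars may have arbitrary shapes. With two parameters, every such descriptor is determined by the Hilbert functions. With three or more, it is determined by the Euler characteristic. When the bars have bounded complexity, additivity follows from the other two axioms.

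## 1 Introduction

### 1.1 Context

Persistent homology associates, to a simplicial complex filtered by $f:S\to\mathbb R^n$, persistence modules $H_i(f):\mathbb R^n\to\mathrm{vec}$. For $n=1$ these modules are described by barcodes, which depend on $f$ in a Lipschitz way for the Wasserstein distance [18]. For $n\ge2$ there is no comparable complete descriptor [9], and much effort has gone into *signed barcodes*: formal differences of multisets of modules, such as rectangles or intervals, that encode part of the structure of $H_i(f)$ [1, 7, 8, 13, 17].

Loiseaux, Scoccola, Carrière, Botnan and Oudot [15] turned signed barcodes into features for machine learning by treating them as measures. The robustness of their method rests on the following bounds for the Hilbert and Euler signed measures in the Kantorovich–Rubinstein norm [15, Theorem 1], which build on [6, 17]:

$$\|\mu_{H_i(f)}-\mu_{H_i(g)}\|^{\mathsf{KR}}_1\le n\,\|f-g\|_1\quad(n\le2),\qquad \|\mu_{\chi(f)}-\mu_{\chi(g)}\|^{\mathsf{KR}}_1\le\|f-g\|_1\quad(\text{all }n).\tag{1}$$

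Both descriptors ignore the linear maps of the module. They are presented in [15] as a proof of concept, and two questions are left open: whether the first bound extends to $n>2$, and how the method behaves with stronger signed barcodes. Behind both lies a more basic question. *Which signed barcodes satisfy a bound like (1)?*

### 1.2 Contributions

We answer this question for all descriptors that are *additive* under direct sums and *equivariant* under increasing changes of each parameter. The constructions of [1, 7, 8, 13, 17] have both properties. For bounded homology and indecomposable bars, the answer is the following.

| Parameters | The 1-Wasserstein stable descriptors are the linear combinations of |
|---|---|
| $n=1$ | barcodes and Hilbert signed measures |
| $n=2$ | Hilbert signed measures |
| $n\ge3$ | the Euler signed measure |

So, for $n\geq 2$, the list (1) is complete. Our results are these.

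- We prove the classification, and show that no other descriptor becomes stable if one uses a $p$-Wasserstein cost with $1<p<\infty$ (Theorem 1).
- For $n\ge2$ and bars of bounded complexity, we show that equivariance and stability imply additivity (Theorem 2).
- For unbounded modules, we show that a stable descriptor only sees restrictions of the module involving at most two finite coordinate values (Theorem 3).

**Method.** For a given descriptor, one can look for a counterexample by hand. The difficulty is to treat all descriptors at once, since an additive invariant can be prescribed freely on a wild family of indecomposables. We show that stability forces one linear relation, the *three-wall relation*. If it fails on some filtration, we glue $N$ copies of that filtration along three flags in general position, and obtain a Lipschitz constant of order at least $\log N$. A homological argument then shows that iterating the relation reduces every filtration to boxes.

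### 1.3 Related work

The closest earlier results concern the interleaving distance. Minimal Hilbert and rank decompositions are not bottleneck stable, and certain stable metrics on signed barcodes are necessarily trivial [8, 17]. Berkouk [3] shows that invariants that are additive on exact sequences and continuous for the interleaving distance are trivial, and [10] gives a related obstruction for additive feature maps. These results do not apply to bounds such as (1), which do admit non-trivial solutions. We also assume additivity only on direct sums.

Stable constructions outside our axioms include Bjerkevik's prunings [5] and averages over translated grids [12]. Compatibility of Möbius inversion with monotone maps appears in [16]; here a similar compatibility is deduced from stability. The operator $\Omega$ below is a relative syzygy in the spirit of [2], and our three flags are a classical construction, used for instance in [11].

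## 2 Background

We fix a field $\Bbbk$. All modules are finitely presentable functors $\mathbb R^n\to\mathrm{vec}$. We write $P_x$ for the free module generated at $x$, and $\Bbbk_R$ for the interval module of a box $R=\prod_j[a_j,a_j')$. A module is *bounded* if it vanishes outside a bounded set.

**Grids and walls.** A *grid* is a product $G=\prod_jG_j$ of non-empty finite subsets of $\mathbb R$. A module *lives on* $G$ if it has a presentation with grades in $G$. A *wall* is a hyperplane $\{y_j=t\}$. It is *critical* for $M$ if it contains a grade of a minimal presentation of $M$. Equivalently, for some $y$ in the wall, $M(y-\eta e_j)\to M(y)$ is non-invertible for all small $\eta>0$. A non-zero module has a critical wall in every direction, and lives on the grid cut out by its critical walls.

The *movable walls* of $G$ are the walls $\{y_j=t\}$ with $t\in G_j$ and $t\neq\max G_j$. For a movable wall $\ell$, the map $\delta_\ell:G\to G$ replaces the coordinate value $t$ by its successor in $G_j$ and changes nothing else.

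**Rescalings.** A *rescaling* is a map $\varphi=(\varphi_1,\dots,\varphi_n)$ with each $\varphi_j:\mathbb R\to\mathbb R$ non-decreasing. It is *invertible* if each $\varphi_j$ is a homeomorphism. Applying $\varphi$ to the grades of a presentation of $M$ gives a module $\varphi_*M$. If $M$ lives on $G$, then

$$(\varphi_*M)(y)=M(z),\quad\text{where $z$ is the largest point of $G$ with }\varphi(z)\le y,\tag{2}$$

and $(\varphi_*M)(y)=0$ if there is no such point. Thus $\varphi_*M$ is well defined and depends only on where $\varphi$ sends the critical walls of $M$. We specify rescalings only on the finitely many values that matter.

The interleaving distance $d_I$ is an extended metric on isomorphism classes of modules [14]. If $M$ lives on $G$, then $d_I(\varphi_*M,\psi_*M)\le\max_{z\in G}\|\varphi(z)-\psi(z)\|_\infty$.

**Filtered complexes.** It is convenient to allow relative homology and shifts of degree. A *relative complex* $K$ is the difference of a finite simplicial complex, including its empty simplex, and a possibly void subcomplex. Its elements are called *cells*. A *filtered complex* $X$ consists of a relative complex, a monotonic map $f:K\to\mathbb R^n$, and an integer shift of degrees. We write $|X|$ for its number of cells.

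We identify $X$ with the chain complex of free modules in which $X(y)$ is spanned by the cells with $f(\sigma)\le y$. It lives on $G$ if $f(K)\subseteq G$. We write $X[1]$ for $X$ with degrees raised by one, and $\varphi_*X$ for $X$ filtered by $\varphi\circ f$; formula (2) holds for complexes too. The symbol $\simeq$ denotes chain homotopy equivalence, which for finite complexes of free modules is the same as quasi-isomorphism. Filtered complexes are closed under direct sums, because adjoining a new vertex to every cell only shifts degrees.

We call $X$ *bounded* if all the $H_i(X)$ are. For $X$ living on $G$, this means that $X(z)$ is acyclic whenever $z_j=\max G_j$ for some $j$. Rescalings preserve boundedness. Any $X$ can be made bounded, without changing it on a given box, by coning it off beyond the box in each direction; the modules in the experiments of [15] are truncated in the same way.

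**Example 1.** For a box $R$, let $E_R$ have a cell of degree $|J|$ for each $J\subseteq\{1,\dots,n\}$, placed at the corner $x_J$ with coordinates $a_j'$ for $j\in J$ and $a_j$ for $j\notin J$. Its only homology is $H_0(E_R)=\Bbbk_R$.

**Signed barcodes.** A *bar* is the isomorphism class of any non-zero module, and we identify it with its Dirac measure. A *signed barcode* is a pair $\alpha^\pm$ of finitely supported positive measures on bars. Its *signed measure* is $\alpha=\alpha^+-\alpha^-$. Rescalings act on these by pushforward, discarding bars sent to $0$. Following [8, 17], for $1\le p<\infty$ we set

$$\hat d_p(\alpha^\pm,\beta^\pm)=\inf_\pi\Big(\int d_I^{\,p}\,d\pi\Big)^{1/p}.$$

Here $\pi$ ranges over finitely supported positive measures on pairs of modules whose marginals agree, away from the zero module, with $\alpha^++\beta^-$ and $\beta^++\alpha^-$. For $p=1$, this is the Kantorovich–Rubinstein norm of $\alpha-\beta$.

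The *Hilbert signed measure* $\mu_M$ is the combination of bars $P_x$ such that $\dim M(y)=\sum_{x\le y}\mu_M(P_x)$. The *Euler signed measure* is $\mu_{\chi(X)}=\sum_i(-1)^i\mu_{H_i(X)}$. For $n=1$, we write $\mathcal B_M$ for the usual barcode.

## 3 Stable descriptors and their classification

In this section we state the axioms and the main results. The proofs are in Appendix A.

### 3.1 The axioms

**Definition 1.** A *descriptor* assigns a signed barcode $\nu^\pm(X)$ to each bounded filtered complex $X$, with equal values on homotopy equivalent complexes. It is

- *additive* if $\nu(X\oplus Y)=\nu(X)+\nu(Y)$;
- *equivariant* if $\nu^\pm(\varphi_*X)=\varphi_*\nu^\pm(X)$ for every invertible rescaling $\varphi$;
- *$p$-stable* if, whenever $X$ and $Y$ are given by filtrations $f$ and $g$ of the same relative complex $K$ with the same shift,
$$\hat d_p(\nu^\pm(X),\nu^\pm(Y))\le C\,\|f-g\|_p .$$

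Here $\|h\|_p^p=\sum_{\sigma\in K}\|h(\sigma)\|_p^p$, and $C$ may depend on the dimension of $K$ and on the shift, but on nothing else.

**Remark 1.** Stability for ordinary simplicial complexes implies stability for relative ones. Indeed, adjoin two new vertices to each cell of $K$, so that its homology lies in positive degrees, and write $K=S\setminus S'$. Attach to $S$ a cone on $S'$, with $S'$ and the cone placed at one grade below all values of $f$ and $g$. This changes neither the homology in positive degrees nor $\|f-g\|_p$.

**Remark 2.** Equivariance is often automatic. Suppose that $\nu$ is $1$-stable, has integer weights, and that the bars of $\nu(X)$ live on every grid on which $X$ does. Join the identity to $\varphi$ by the segment $\varphi^s$. Non-isomorphic modules living on a grid with gaps at least $\gamma$ are at distance at least $\gamma/2$. Stability therefore makes the integer weights of $(\varphi^s_*)^{-1}\nu(\varphi^s_*X)$ continuous in $s$, hence constant.

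### 3.2 Main results

**Theorem 1.** *Let $1\le p<\infty$, and let $\nu$ be an additive, equivariant, $p$-stable descriptor.*

1. *If $n=2$, then $\nu(X)$ depends only on the Hilbert functions of the modules $H_i(X)$. If $n\ge3$, it depends only on the Euler characteristic function of $X$.*
2. *If the bars of $\nu$ are indecomposable, there are real constants such that, for every bounded $X$,*
$$\nu(X)=\begin{cases}\sum_i\big(c_i\,\mu_{H_i(X)}+c_i'\,\mathcal B_{H_i(X)}\big)&\text{if }n=1,\\ \sum_ic_i\,\mu_{H_i(X)}&\text{if }n=2,\\ c\,\mu_{\chi(X)}&\text{if }n\ge3.\end{cases}$$
3. *Conversely, each of these formulas defines an additive, equivariant, $1$-stable descriptor.*

Most signed barcodes are defined on one module at a time. For these, the result takes the following form.

**Corollary 1.** *Let $M\mapsto\nu^\pm(M)$ be an additive and equivariant assignment of signed barcodes to isomorphism classes of bounded modules. Suppose that, for some $p<\infty$ and each $i\ge1$,*
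$$\hat d_p\big(\nu^\pm(H_i(f)),\nu^\pm(H_i(g))\big)\le C_i\|f-g\|_p$$
*for all filtrations $f,g$ of a finite simplicial complex for which these modules are bounded. Let $M$ be a bounded homology module. If $n=2$, then $\nu(M)$ depends only on $\mu_M$, and it equals $c\,\mu_M$ for a fixed $c$ when the bars are indecomposable. If $n\ge3$, then $\nu(M)=0$.*

Over a finite prime field, every module is a homology module [9].

**Theorem 2.** *Let $n\ge2$ and $1\le p<\infty$. Let $\nu$ be an equivariant, $p$-stable descriptor whose bars have at most $k$ critical walls, for some fixed $k$. Then $\nu$ is additive, so Theorem 1 applies to it.*

**Theorem 3.** *Let $\nu$ be as in Corollary 1, with the word "bounded" removed throughout. Let $M$ and $M'$ be homology modules such that $\varphi_*M\cong\varphi_*M'$ for every rescaling $\varphi$ with values in a grid that has at most two movable walls. Then $\nu(M)=\nu(M')$.*

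By (2), the hypothesis compares the restrictions of $M$ and $M'$ to the posets $\prod_j(A_j\cup\{\infty\})$ with $\sum_j|A_j|\le2$, where $\infty$ stands for a sufficiently large value.

### 3.3 The three-wall relation

Let $X$ live on $G$. Choose three distinct movable walls $\ell_1,\ell_2,\ell_3$, and write $\delta_i=\delta_{\ell_i}$. Since $\delta_i$ only delays cells, $\delta_{i*}X$ is a subcomplex of $X$. Define

$$\Omega X=\operatorname{cone}\big(\delta_{1*}X\oplus\delta_{2*}X\oplus\delta_{3*}X\longrightarrow X\big)[-1].$$

Up to a shift, $\Omega X$ is the join of $X$ with three points. It is a filtered complex living on $G$, and it is bounded if $X$ is. In the next two statements, $\nu$ is as in Theorem 1.

**Proposition 1.** *For every bounded $X$ living on $G$,*
$$\nu(X)+\nu(\Omega X)=\nu(\delta_{1*}X)+\nu(\delta_{2*}X)+\nu(\delta_{3*}X).$$

**Proposition 2.** *If two of the three walls are parallel, there are non-injective rescalings $q:G\to G$ and integers $n_q$ such that $\nu(X)=\sum_qn_q\,\nu(q_*X)$ for every bounded $X$ living on $G$.*

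**Example 2.** Let $G=\{1,2,3\}\times\{1,2\}$, which has three movable walls, and write $E_{ab}$ for the complex of the box $[a,b)\times[1,2)$. For $X=E_{12}$, the three delayed complexes are equivalent to $0$, $E_{13}$ and $0$, and $\Omega X\simeq E_{23}$. The relation reads $\nu(E_{12})+\nu(E_{23})=\nu(E_{13})$. So a stable descriptor cannot distinguish a rectangle from the direct sum of its two halves.

## 4 Applications and examples

### 4.1 Existing descriptors

For $n\ge2$, the rank invariant distinguishes a box from the sum of its halves. Hence no additive, equivariant signed measure that determines the rank invariant is $p$-stable for any finite $p$. This covers the minimal rank decompositions [7], the rank exact decomposition [8], and the interval-based descriptors of [1, 13]. For $n\ge3$, Corollary 1 also excludes the Hilbert signed measure, so the first bound in (1) does not extend, with any constant.

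### 4.2 The role of each hypothesis

**Equivariance.** Take the barcode of $H_0(X)$ along the diagonal line, and represent each interval $[a,b)$ by the cube $[a,b)^n$. This descriptor is additive, and $1$-stable by [18]. It is not determined by Hilbert functions.

**Additivity.** The descriptor whose only bar is $H_0(X)$ is equivariant and stable. So Theorem 1 needs additivity, and Theorem 2 needs the bound on the bars. Theorem 2 also needs $n\ge2$, since graded persistence diagrams are $1$-stable and not additive [4].

**Finiteness of $p$.** The rank exact decomposition determines the rank invariant and is stable for the signed bottleneck dissimilarity [8]. So Theorem 1 fails for $p=\infty$.

## 5 Conclusions

We showed that the two descriptors chosen in [15] for their simplicity are forced by Wasserstein stability. A more discriminative multiparameter signed barcode must give up additivity, equivariance, or a Wasserstein bound that is independent of the size of the complex.

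**Limitations.** (1) We assume stability in all homological degrees, so descriptors designed only for the $H_0$ of graphs are not covered. (2) For $1<p<\infty$, we do not determine which of the measures in Theorem 1 come from a $p$-stable pair $\nu^\pm$. (3) The results concern transport costs between signed barcodes. They do not exclude that a smoothed vectorization of an unstable signed barcode is stable.

**Future work.** For bars of arbitrary shape, our obstruction grows only logarithmically in $N$. It would be useful to know whether a descriptor that determines the rank invariant can come close to this rate, since such a loss would be harmless in practice.

## Appendix A: Deferred proofs

### A.1 Two consequences of stability

**Lemma 1.** *Let $\nu$ be equivariant and $p$-stable, but not necessarily additive.*

(a) *For every rescaling $\varphi$, we have $\nu(\varphi_*X)=\varphi_*\nu(X)$. In particular, if $X$ lives on a grid, so do the bars in the support of $\nu(X)$.*

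(b) *If exactly $m$ cells of $X$ have their grade on a wall $\ell$, then*
$$\sum_{b\,:\,\ell\text{ critical for }b}|\nu(X)(b)|\le C'm,\qquad C'=2^{p+1}C^p.$$

*Proof.* Let $G$ be a grid on which $X$ and all the bars of $\nu^\pm(X)$ live.

(a) Choose invertible rescalings $\varphi^k$ that agree with $\varphi+\mathrm{id}/k$ on $G$. By equivariance and stability, $\hat d_p(\varphi^k_*\nu^\pm(X),\nu^\pm(\varphi_*X))\to0$. The total masses do not depend on $k$, so by Hölder's inequality the same holds for $\hat d_1$. For a bounded Lipschitz function $\theta$ on modules with $\theta(0)=0$, we get
$$\int\theta\,d\nu(\varphi_*X)=\lim_k\int\theta\,d\varphi^k_*\nu(X)=\int\theta\,d\varphi_*\nu(X).$$
Such functions separate finitely supported measures on bars, because $d_I$ is a metric. For the second claim, let $\varphi$ be a retraction onto the given grid.

(b) Let $\ell=\{y_j=t\}$, where we may assume $t\in G_j$. Let $\varepsilon>0$ be smaller than the gaps of $G$. Let $\varphi$ be an invertible rescaling that moves $t$ to $t+\varepsilon$ and fixes the other coordinate values of $G$.

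Let $b$ be a bar of $\nu^\pm(X)$ for which $\ell$ is critical, as witnessed by $y\in G\cap\ell$. We claim that $d_I(b,\varphi_*b)\ge\varepsilon/2$. Put $u=y+\frac\varepsilon2(1,\dots,1)$ and $u'=u-\varepsilon e_j$. Both modules are constant on the open $\ell^\infty$-balls of radius $\varepsilon/2$ around $u$ and $u'$. An $\eta$-interleaving with $\eta<\varepsilon/2$ would therefore identify the maps $b(u'\le u)$ and $(\varphi_*b)(u'\le u)$. The second map is invertible and the first is not, which proves the claim.

Now let $\pi$ be a transport plan between $\nu^\pm(X)$ and $\varphi_*\nu^\pm(X)$. The wall $\ell$ is not critical for any bar of the latter. So the marginals of $\pi$ differ at $b$ by $\nu(X)(b)$, and $\pi$ gives mass at least $|\nu(X)(b)|$ to pairs with exactly one entry equal to $b$. The other entry is $0$, or $\varphi_*b$, or is within $\varepsilon$ of a different bar of $\nu^\pm(X)$. For small $\varepsilon$, it is at distance at least $\varepsilon/2$ from $b$ in every case. Each pair is counted for at most two bars, so stability gives
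$$\tfrac12\,(\varepsilon/2)^p\sum_b|\nu(X)(b)|\le C^p\,m\,\varepsilon^p.\qquad\square$$

### A.2 Labelled complexes

Let $X$ live on $G$, and order rescalings pointwise on $G$. A *labelled complex* is a finite chain complex $D$ with a basis whose elements $\tau$ carry rescalings $q_\tau$, such that the differential of $\tau$ involves only elements with label at most $q_\tau$. Maps and homotopies must satisfy the same condition. We write $\langle q\rangle$ for the complex with one basis element, of degree $0$ and label $q$.

We grade $X\otimes D$ by placing $\sigma\otimes\tau$ at $q_\tau(f(\sigma))$. The functor $X\otimes-$ preserves direct sums and homotopy equivalences, and $X\otimes\langle q\rangle=q_*X$. If $D$ comes from a relative complex, then $X\otimes D$ is a filtered complex, namely the join, whose cells are the disjoint unions $\sigma\sqcup\tau$. It is bounded if $X$ is, being an iterated extension of shifts of the complexes $q_{\tau*}X$.

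When the labels map $G$ to itself, define $\delta_iD$ by composing all labels with $\delta_i$, and define $\Omega D$ by the formula of Section 3.3. Then $\delta_{i*}(X\otimes D)=X\otimes\delta_iD$ and $\Omega(X\otimes D)\cong X\otimes\Omega D$.

### A.3 Proof of Proposition 1

We begin with a counting lemma. Write $|x|=x_1+x_2+x_3$ and $t_+=\max(t,0)$.

**Lemma 2.** *Let $N=2^\lambda$. Consider finitely many functions $h_b:\{0,\dots,N\}^3\to\{0,1\}$ and sets $A_{b,i}\subseteq\{1,\dots,N\}$, such that $h_b$ is unchanged when $x_i$ goes from $m-1$ to $m$ with $m\notin A_{b,i}$. Put $m_b=\sum_i|A_{b,i}|$. If $w_b$ and $\Delta$ are real numbers such that $\sum_bw_bh_b(x)-\Delta\cdot(N-|x|)_+$ is an affine function of $x$, then*
$$\sum_b|w_b|\,m_b\ \ge\ |\Delta|\,N(\lambda+1)/32.$$

*Proof.* Let $u\le N$ be a power of two, and let $r=N/u$. Consider the cubes of side $r$ with lowest corner $ry$, where $y\in\mathbb N^3$ and $|y|=u-1$. There are at least $u^2/2$ of them.

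Take the alternating sum over the eight corners of such a cube. It equals $r$ for $(N-|x|)_+$, and $0$ for an affine function. For $h_b$ it has absolute value at most $4$, and it vanishes unless $A_{b,i}$ meets $(ry_i,ry_i+r]$ for each $i$. Since $(y_1,y_2)$ determines the cube, this happens for at most $\min(m_b,u)^2$ cubes. Hence
$$|\Delta|\,Nu/2\le4\sum_b|w_b|\min(m_b,u)^2.$$
Divide by $u$, sum over the $\lambda+1$ values of $u$, and use $\sum_u\min(m,u)^2/u\le4m$. $\square$

By equivariance, we may assume that each $G_j$ consists of consecutive integers. Write $\ell_i=\{y_{j_i}=a_i\}$ and
$$\Delta=\nu(X)+\nu(\Omega X)-\sum_i\nu(\delta_{i*}X).$$
We must show that $\Delta=0$. Fix $N=2^\lambda$.

**Three flags.** Let $V=\Bbbk^N$ be the dual of the space of polynomials in $z$ of degree less than $N$. For $1\le m\le N$, define three functionals:

- $v_{1,m}$ is the coefficient of $z^{m-1}$;
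- $v_{2,m}$ is the coefficient of $(z-1)^{m-1}$ in the expansion at $1$;
- $v_{3,m}$ is the coefficient of $z^{N-m}$.

They have integer coordinates. Suppose that $|x|=N$, and that a polynomial is killed by all $v_{i,m}$ with $m\le x_i$. It is divisible by $z^{x_1}(z-1)^{x_2}$ and has degree less than $x_1+x_2$, so it is zero. These $N$ vectors are therefore a basis of $V$. Consequently, for any $x\in\{0,\dots,N\}^3$, the vectors $v_{i,m}$ with $m\le x_i$ span a space of dimension $\min(|x|,N)$.

**The filtration.** Attach $3N$ discs to a wedge of $N$ circles, along loops whose homology classes are the integer vectors $v_{i,m}$. Triangulate the result, and choose a triangle $\tau_{i,m}$ in the interior of each disc. Let $D$ be the chain complex relative to the base point, shifted so that triangles have degree $0$. Label $\tau_{i,m}$ by the rescaling that moves the wall $\ell_i$ to
$$\ell_{i,m}=\{y_{j_i}=a_i+m/(N+1)\},$$
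and label all other cells by the identity.

The cells labelled by the identity form a subcomplex that deformation retracts onto the wedge. So $D$ is homotopy equivalent, as a labelled complex, to the two-term complex $\bigoplus\Bbbk\,\tau_{i,m}\to V$ with $\tau_{i,m}\mapsto v_{i,m}$ and $V$ labelled by the identity.

Let $Z=X\otimes D$, and write $\nu(Z)=\sum_bw_b\,b$. Let $A_{b,i}$ be the set of $m$ such that $\ell_{i,m}$ is critical for $b$, and let $m_b=\sum_i|A_{b,i}|$. Each wall $\ell_{i,m}$ carries at most $|X|$ cells of $Z$. The dimension and shift of $Z$ do not depend on $N$, so Lemma 1(b) gives
$$\sum_b|w_b|\,m_b\le3NC'|X|,\tag{3}$$
with $C'$ independent of $N$.

**Rounding.** For $x\in\{0,\dots,N\}^3$, let $\rho_x$ be the rescaling that fixes $G$ and sends $a_i+m/(N+1)$, in direction $j_i$, to $a_i$ if $m\le x_i$ and to $a_i+1$ otherwise. Then $\rho_{x*}Z\simeq X\otimes D_x$. Here $D_x$ is the two-term complex in which $\tau_{i,m}$ has label $\mathrm{id}$ if $m\le x_i$, and label $\delta_i$ otherwise. Call the cells of the first kind *early*.

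If $|x|\ge N$, some $N$ early cells map to a basis of $V$. Subtracting combinations of them from the other cells, we get
$$D_x\simeq\langle\mathrm{id}\rangle^{|x|-N}\oplus\bigoplus_i\langle\delta_i\rangle^{N-x_i}.$$

If $|x|\le N$, the early cells cancel against their boundaries, leaving a quotient $V'$ of dimension $N-|x|$. For each $i$, the $N-x_i$ remaining cells of the $i$th family map onto $V'$, since the whole family spans $V$. Change basis among them so that $N-|x|$ of them map to a fixed basis of $V'$ and the others map to zero. This gives
$$D_x\simeq(\Omega\langle\mathrm{id}\rangle)^{N-|x|}\oplus\bigoplus_i\langle\delta_i\rangle^{|x|-x_i}.$$

By additivity, in both cases,
$$\nu(\rho_{x*}Z)=(|x|-N)\,\nu(X)+\sum_i(N-x_i)\,\nu(\delta_{i*}X)+(N-|x|)_+\,\Delta .$$
By Lemma 1(a), the left-hand side equals $\sum_bw_b\,\rho_{x*}b$.

Fix a bar $b_0$. Let $h_b(x)=1$ if $\rho_{x*}b=b_0$, and $h_b(x)=0$ otherwise. Changing $x_i$ from $m-1$ to $m$ only changes where $\rho_x$ sends $\ell_{i,m}$, so Lemma 2 applies. Together with (3), it gives $|\Delta(b_0)|\le96\,C'|X|/(\lambda+1)$. Letting $\lambda\to\infty$, we obtain $\Delta=0$. $\square$

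### A.4 Proof of Proposition 2

Let $Q$ be the finite monoid of maps $G\to G$ generated by $\delta_1,\delta_2,\delta_3$, ordered pointwise. Its least element is $\mathrm{id}$. Since each $\delta_i$ is idempotent, every $q\ne\mathrm{id}$ lies in one of the sets $Q_i=\{q:\delta_iq=q\}$. Such a $q$ misses $\ell_i$, so it is not injective.

Complexes labelled by $Q$ are finite complexes of projective representations of the poset $Q$, with $D(q)$ spanned by the elements of label at most $q$. For $q\in Q_i$, we have $\delta_iq'\le q$ if and only if $q'\le q$, so
$$(\delta_iD)(q)=D(q)\qquad(q\in Q_i).\tag{4}$$

Put $D_r=\Omega^r\langle\mathrm{id}\rangle$, so that $X\otimes D_r\cong\Omega^rX$. Iterating Proposition 1 gives
$$\nu(X)=\sum_{s=0}^{r-1}(-1)^s\sum_i\nu(X\otimes\delta_iD_s)+(-1)^r\,\nu(X\otimes D_r).\tag{5}$$

The map $\bigoplus_j\delta_i\delta_jD\to\delta_iD$ is the identity on the summand $j=i$. Hence $\delta_i\Omega D\simeq\bigoplus_{j\ne i}\delta_i\delta_jD$. By induction, each $\delta_iD_s$ is equivalent to a sum of complexes $\langle q\rangle$ with $q\ne\mathrm{id}$. So the double sum in (5) has the required form, and it remains to treat the last term.

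The complex $D_r$ is concentrated in degrees $-r,\dots,0$, and $D_r(\mathrm{id})$ is $\Bbbk$ in degree $-r$. For $q\ne\mathrm{id}$, (4) and the previous paragraph show that $D_r(q)$ has homology only in degree $0$. Thus, for $r\geq1$, the complex $D_r$ consists of the first $r+1$ terms of a projective resolution of the simple representation at $\mathrm{id}$.

Representations of $Q$ have projective dimension less than $|Q|$. For $r\ge|Q|$, the image of the differential out of degree $0$ is therefore projective, and its kernel $L$ splits off:
$$D_r=L\oplus T.\tag{6}$$
Here $L$ is projective with $L(\mathrm{id})=0$, so it is a sum of complexes $\langle q\rangle$ with $q\neq\mathrm{id}$. The complex $T$ is a projective resolution of the simple representation, shifted by $-r$.

The labels of $\delta_iT$ lie in $Q_i$, and by (4) it is acyclic at every point of $Q_i$. Being a finite acyclic complex of projective representations of $Q_i$, it is contractible. If $z\in G$ does not lie on $\ell_i$, then $(X\otimes T)(z)=(X\otimes\delta_iT)(z)$, which is acyclic. Two of the walls are parallel, so every $z$ avoids one of them. Hence $X\otimes T\simeq0$ and $X\otimes D_r\simeq X\otimes L$, which has the required form. $\square$

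### A.5 Proof of Theorem 1 and Corollary 1

**Claim 1.** Let $n\ge2$, and let $X$ and $X'$ be bounded, with the same Hilbert functions in all degrees. We show that $\nu(X)=\nu(X')$, by induction on the number of movable walls of a grid $G$ on which both live.

- If some $G_j$ has one element, both complexes are acyclic.
- If every $G_j$ has two elements, $G$ is the set of corners of a box $R$ with lowest corner $a$. The quotient map $X\to X(a)\otimes\Bbbk_R$ is a quasi-isomorphism. So $X\simeq\bigoplus_iE_R[i]^{\dim H_i(X)(a)}\simeq X'$.
- Otherwise, $G$ has two parallel movable walls, and a third in another direction. Apply Proposition 2. By (2), the complexes $q_*X$ and $q_*X'$ have the same Hilbert functions, and they live on the smaller grid $q(G)$. The induction hypothesis concludes.

Comparing $X$ with a direct sum of shifted complexes $E_R$, we obtain
$$\nu(X)=\sum_{i}\sum_{R}\dim H_i(X)(\min R)\;\nu(E_R[i]),\tag{7}$$
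where $R$ ranges over the smallest boxes with corners in $G$.

Now let $n\ge3$. Apply Proposition 1 to $E_R[i]$, on the grid of corners of $R$. The three delayed complexes are acyclic, so $\Omega(E_R[i])\simeq E_R[i-1]$ and $\nu(E_R[i])=-\nu(E_R[i-1])$. By (7), $\nu(X)$ depends only on the Euler characteristic.

**Claim 2.** Let $n\ge2$. By Lemma 1(a), the bars of $\nu(E_R[i])$ live on the corners of $R$. Cut $R$ into boxes $R'$ and $R''$ by a wall in direction $j$. Claim 1 gives $\nu(E_R[i])=\nu(E_{R'}[i])+\nu(E_{R''}[i])$, and no bar on the right has both $\{y_j=a_j\}$ and $\{y_j=a_j'\}$ as critical walls. So each bar of $\nu(E_R[i])$ has exactly one critical wall in each direction. Being indecomposable, it is $P_{x_J}$ for a corner $x_J$.

Collapsing $a_j'$ to $a_j$ makes $E_R$ acyclic. By Lemma 1(a), corners that differ only in direction $j$ therefore have opposite weights. Hence
$$\nu(E_R[i])=c_i\sum_J(-1)^{|J|}P_{x_J}=c_i\,\mu_{\Bbbk_R},$$
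and $c_i$ is independent of $R$ by equivariance. Substituting in (7) gives the formula for $n=2$. For $n\ge3$, we also have $c_i=(-1)^ic_0$.

For $n=1$, every bounded complex is equivalent to a sum of shifts of complexes $E_{[a,a')}$. The indecomposables living on $\{a,a'\}$ are $P_a$, $P_{a'}$ and $\Bbbk_{[a,a')}$. Their weights are independent of $a<a'$ by equivariance, and collapsing $a'$ to $a$ shows that the first two are opposite.

**Claim 3.** Additivity and equivariance are clear. For the Hilbert and Euler measures, stability follows from (1), Remark 1, and $d_I(P_x,P_y)\le\|x-y\|_1$. For barcodes, it follows from Remark 1 and the cellular stability theorem of [18], which bounds the $1$-Wasserstein distance between the barcodes of $H_i(f)$ and $H_i(g)$ by $\|f-g\|_1$. For a given dimension and shift, only finitely many degrees contribute. $\square$

*Proof of Corollary 1.* By Remark 1, the descriptor $X\mapsto\nu^\pm(H_0(X))$ satisfies the hypotheses of Theorem 1. After truncating and shifting, $M=H_0(X)$ for a bounded $X$. If $n=2$, the terms of (7) with $i\ne0$ vanish, and so do the $c_i$ with $i\neq0$. If $n\ge3$, then $X$ and $X[2r]$ have the same Euler characteristic, while $H_0(X[2r])=0$ for large $r$. $\square$

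### A.6 Proof of Theorem 2

The zero complex lives on every grid, so $\nu(0)=0$ by Lemma 1(a). By equivariance, it suffices to treat bounded complexes living on a grid $G$ of consecutive integers. Fix such a complex $Y$ and a movable wall $\ell=\{y_1=t\}$, and put
$$F(B)=\nu(Y\oplus B)-\nu(\delta_{\ell*}Y\oplus B).$$

We claim that $F(A\oplus B)=F(A)$ for all bounded $A$ and $B$ living on $G$. Say that $B$ has *width* at most $w$ if the second coordinates of its cells lie in some $\{a,\dots,a+w\}\subseteq G_2$. We use induction on $w$. A bounded complex of width $0$ is acyclic, so let $w\ge1$.

Fix $N$, and let $\eta=1/(2N+1)$. For $1\le l\le N$, obtain $B_l$ from $B$ by changing second coordinates as follows:
$$a\mapsto a+(2l-1)\eta,\qquad a+w\mapsto a+w-1+2l\eta.$$
Obtain $Y'$ from $Y$ by moving $\ell$ to $\ell'=\{y_1=t+\frac12\}$. Let $Z=Y'\oplus A\oplus\bigoplus_lB_l$. Its dimension and shift do not depend on $N$.

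For $e\in\{0,1\}$ and $0\le s\le2N$, define a rescaling $\rho_{e,s}$ fixing $G$. In the first direction, it sends $t+\frac12$ to $t+e$. In the second, for integers $c$ and $1\le m\le2N$, it sends $c+m\eta$ to $c$ if $m\le s$, and to $c+1$ otherwise.

This rescaling sends $B_l$ to $B$ if $s=2l-1$, and to a complex of width at most $w-1$ for every other $s$. By the induction hypothesis,
$$\nu(\rho_{0,s*}Z)-\nu(\rho_{1,s*}Z)=\begin{cases}F(A\oplus B)&\text{if $s$ is odd,}\\ F(A)&\text{if $s$ is even.}\end{cases}$$

By Lemma 1(a), the left-hand side is $\sum_b\nu(Z)(b)\,(\rho_{0,s*}b-\rho_{1,s*}b)$. Only bars for which $\ell'$ is critical contribute, and by Lemma 1(b) their total absolute weight is at most $C'|Y|$. Each has at most $k$ critical walls, so its term changes at most $k$ times as $s$ goes from $0$ to $2N$. Comparing total variations in $s$, we get, for every bar $b_0$,
$$2N\,\big|F(A\oplus B)(b_0)-F(A)(b_0)\big|\le2k\,C'|Y|.$$
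Letting $N\to\infty$ proves the claim.

Taking $A=0$, we see that $\nu(Y\oplus B)-\nu(Y)$ does not change when $Y$ is replaced by $\delta_{\ell*}Y$. Do this for all movable walls in the first direction, in increasing order. The resulting complex has all its cells on the wall $\{y_1=\max G_1\}$ and is bounded, so it is acyclic. Therefore $\nu(Y\oplus B)-\nu(Y)=\nu(B)-\nu(0)=\nu(B)$. $\square$

### A.7 Proof of Theorem 3

In Lemma 1, Proposition 1, and formulas (5) and (6), boundedness was used only to remain in the domain of the descriptor. They therefore hold for $X\mapsto\nu^\pm(H_0(X))$ on all filtered complexes.

Write $M=H_0(X)$ and $M'=H_0(X')$, with $X$ and $X'$ living on a grid $G$. We use induction on the number of movable walls of $G$. If there are at most two, a retraction onto $G$ shows that $M\cong M'$.

Otherwise, choose any three movable walls. The complex $T$ in (6) is equivalent to a fixed finite complex shifted by $-r$. So $H_0(X\otimes T)=H_0(X'\otimes T)=0$ for large $r$. Formula (5) then gives
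$$\nu(M)=\sum_{q\neq\mathrm{id}}n_q\,\nu(q_*M),\qquad \nu(M')=\sum_{q\neq\mathrm{id}}n_q\,\nu(q_*M'),$$
with the same integers $n_q$. Each pair $q_*M$, $q_*M'$ satisfies the hypothesis of the theorem, and comes from complexes living on the smaller grid $q(G)$. The induction hypothesis concludes. $\square$
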